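# Detecting Spiky Corruption When the Scale Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

The corrupt states of a Spiky Corrupt Reward MDP can be read off the observed reward, provided that the metric on states is known exactly. We ask how many true rewards a supervisor must reveal if the metric is known only up to scale, or more generally up to a position in an ordered family. Let $k$ be the number of corrupt states. If spikiness is measured by the number of Lipschitz violations, the answer is $\Theta(\log k)$, whatever the size and geometry of the state space. This holds even though a state can change status at every successive scale. If spikiness is measured by total violation, $O(\log^2 k)$ queries suffice, and some ordered families require $\Omega((\log k/\log\log k)^2)$. With two unknown scales, finding a single corrupt state can require querying a constant fraction of all states.

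## 1 Introduction

In a Corrupt Reward Markov Decision Process (CRMDP), the agent observes a reward that differs from the true one at some states [Everitt et al., 2017]. Mancuso et al. [2019] showed how to find these states when the true reward is Lipschitz for a given metric and the corruption is "spiky". They offered two measures of spikiness, the number of Lipschitz violations (NLV) and the total Lipschitz violation (TLV).

We determine how much supervision can replace exact knowledge of that metric. The table gives the worst-case number of queries needed to identify the $k$ corrupt states without error. "Parsimonious" is a weaker promise than spikiness: the true corruption is the sparsest one that explains the observations.

| Promise | What is unknown | Lower bound | Upper bound |
|---|---|---|---|
| NLV-spiky | scale, or position in an ordered family | $\Omega(\log k)$ | $O(\log k)$ |
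| TLV-spiky | position in an ordered family | $\Omega((\log k/\log\log k)^2)$ | $O(\log^2 k)$ |
| parsimonious | scale, or position in an ordered family | $\Omega((\log k/\log\log k)^2)$ | $O(\log^2 k)$ |
| spiky, $k=1$ | two scales | $\Omega(\lvert S\rvert)$ | $\lvert S\rvert$ |

### 1.1 Problem motivation

A designer may know which states are similar without knowing how much reward one unit of distance is worth. Mancuso et al. point out that their metric must be scaled together with the reward, and they propose learning it actively as future work.

Some supervision is unavoidable. Their *Corners* gridworld has two corrupt states under the Manhattan metric. Under five times that metric, the same observations describe a Spiky CRMDP with no corruption. In general there can be a different valid explanation for every number of corrupt states, and checking them in turn costs order $k$ queries.

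### 1.2 Solution motivation

One would like to bisect on the scale. Shrinking the metric only adds violations, but it does not only add corrupt states. A state can be corrupt at one scale, clean at the next, and corrupt again at a third (Section 5). An answer from the supervisor therefore need not tell us which way to move.

We instead test the majority vote of the remaining explanations. An answer that contradicts the vote removes half of them. For NLV, we show that six well-chosen answers that agree with the vote also make progress. They either halve the range of possible values of $k$ or double the smallest possible spike threshold.

### 1.3 Related Work

The closest work is Mancuso et al. [2019], where the metric is given. Our supervisor is a form of the decoupled feedback of Everitt et al. [2017]. We know of no earlier query bounds for our problem.

Vertex covers of violation graphs are standard in property testing [Fischer et al., 2002; Jha and Raskhodnikova, 2013]. Gottlieb et al. [2014] use them to choose a Lipschitz constant for classification, and Bubeck et al. [2011] study bandits with an unknown Lipschitz constant. Neither seeks the exact corrupt set. Benson and Kleinberg [2018] approximately recover a planted vertex cover, and Bressan et al. [2026] approximately recover corrupted vertices with label queries. In both, the graph is given. Classical parametric minimum cuts are nested [Gallo et al., 1989], whereas our covers are not.

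Testing a majority vote with membership queries is due to Moshkov [1983] and Hegedűs [1995]. Our contribution is to construct the tests and to spread their cost over the whole search. We also use the bipartite form of Dilworth's theorem [Fulkerson, 1956]. Our main lower bound matches the points of a box by translations, an idea borrowed from Fischer et al. [2002].

## 2 Problem statement

A CRMDP has a finite state set $S$, a true reward $R:S\to\mathbb R$ and an observed reward $C:S\to\mathbb R$. Its corrupt set is $S_c=\{x:R(x)\ne C(x)\}$, and $k=|S_c|$. The other states are *clean*. Transitions play no role in identification. Logarithms are to base 2.

A reward $R$ is *$d$-Lipschitz* if $|R(x)-R(y)|\le d(x,y)$ for all $x,y$.

**Definition 1 (Violations).** The *violation graph* $G_d$ joins $x$ and $y$ when $|C(x)-C(y)|>d(x,y)$. An edge has weight $w_d(x,y)=1$ for NLV, and $w_d(x,y)=|C(x)-C(y)|-d(x,y)$ for TLV. Non-edges have weight 0. We write $w_d(A,B)=\sum_{x\in A,\,y\in B}w_d(x,y)$.

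These are the measures of Mancuso et al. under counting measure. Their TLV formula prints a minimum with 0, which we read as a maximum, following their text. A *cover* is a set meeting every edge. If $R$ is $d$-Lipschitz, then $S_c$ covers $G_d$.

**Definition 2 (Spiky).** A cover $X\ne S$ of $G_d$ is *spiky* if it has a *threshold* $\theta>0$ with
$$w_d(x,S\setminus X)\ \ge\ \theta\ >\ w_d(y,S)\qquad\text{for all }x\in X,\ y\notin X .$$
A CRMDP is spiky for $d$ if $R$ is $d$-Lipschitz and $S_c$ is spiky.

This restates their definition of a Spiky CRMDP.

**Definition 3 (Parsimonious).** A CRMDP is *parsimonious* for $d$ if $R$ is $d$-Lipschitz and $S_c$ is the unique minimum cover of $G_d$.

**Definition 4 (Calibration).** A family $\mathcal D$ of metrics is *ordered* if any two members are pointwise comparable. The main example is a *scale family* $\{L\rho:L>0\}$, where $\rho$ is a metric. The agent knows $S$, $C$ and $\mathcal D$. It is promised that the CRMDP is NLV-spiky, TLV-spiky or parsimonious (it knows which) for some unknown $d\in\mathcal D$. A *query* at $x$ returns $R(x)$. The agent must output $S_c$.

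## 3 Theoretical Results

All propositions are proved in the appendix.

### 3.1 Identification with NLV

We begin with an exchange inequality, valid for both measures.

**Proposition 1.** *Let $X$ be a spiky cover of $G_d$ with threshold $\theta$, and let $Y\ne X$ be another cover. Then*
$$w_d(Y\setminus X,\ X\cap Y)<\theta\,(|Y|-|X|).$$
*In particular, every spiky CRMDP is parsimonious.*

A *candidate* is a spiky cover of $G_d$ for some $d\in\mathcal D$. Under the parsimony promise, it is a unique minimum cover instead. Fix one witnessing metric for each candidate.

Suppose $d\ge d'$ witness different candidates $X$ and $X'$. Then $X'$ covers $G_d$, so $|X'|>|X|$. We can therefore index the candidates $X_t$ so that their sizes $k_t$ strictly increase with $t$, their metrics $d_t$ decrease, and their graphs $G_t$ and weights $w_t$ increase. We write $\theta_t$ for a threshold of a spiky candidate $X_t$.

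The main step is that four states can rule out a whole range of candidates.

**Proposition 2.** *Let $T$ be a nonempty set of spiky candidates, and let $M\subseteq S$ satisfy $|M|>k_t$ for all $t\in T$. There is a set $F\subseteq M$ with $|F|\le4$ such that $T_F=\{t\in T:F\subseteq X_t\}$ has at least one of these properties:*

*(a) $\theta_t\ge2\min_{s\in T}\theta_s$ for all $t\in T_F$;*

*(b) $k_t\ge\frac12\big(|M|+\min_{s\in T}k_s\big)$ for all $t\in T_F$.*

In Algorithm 1, each answer immediately deletes from $T$ the candidates that give the queried state the wrong status. An answer is a *surprise* if it shows that a state in $M$ is clean or that a state outside $M$ is corrupt. We write $T^-$ for $T$ without its last element.

> **Algorithm 1.** Input: a bound $K\ge 1$.
>
> Let $T$ be the set of candidates of size at most $K$. While $|T|>1$:
>
> 1. Let $M$ be the set of states that lie in more than half of the sets $X_t$, $t\in T$.
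> 2. If some $t\in T$ has $k_t>|M|$, take the first such $t$. Query both ends of an edge of $G_t$ disjoint from $M$.
> 3. If this round has had no surprise and $|T|>1$, query the set $F$ that Proposition 2 gives for $T^-$ and $M$.
>
> Return the remaining candidate, if there is one.

**Proposition 3.** *Suppose the CRMDP is NLV-spiky for a member of an ordered family. If $k\le K$, Algorithm 1 returns $S_c$ after at most $18\log(K+1)$ queries. With no bound on $k$ given, $O(\log(k+2))$ queries suffice.*

The algorithm only uses whether each queried reward was correct. Numerical answers and randomization cannot improve the order of the bound.

**Proposition 4.** *For every $K$ there are $S$, $C$ and a scale family with $K+1$ instances, each spiky for both measures and with $k\le K$, such that any randomized algorithm making $q$ queries succeeds with probability at most $2^q/(K+1)$ on one of them.*

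### 3.2 Identification with TLV or parsimony

TLV thresholds need not be integers of bounded size, and parsimony provides no thresholds at all. A matching argument replaces them, at the cost of a second logarithm.

**Proposition 5.** *Suppose the CRMDP is parsimonious, for instance TLV-spiky, for a member of an ordered family. A deterministic algorithm finds $S_c$ with $O(\log^2(k+2))$ queries.*

The exponent 2 is optimal.

**Proposition 6.** *There is $c>0$ such that, for all large $K$, an algorithm that never errs needs $c(\log K/\log\log K)^2$ queries in the worst case over instances with $k\le K$. This holds in each of two settings:*

*(a) TLV-spiky CRMDPs with an ordered family;*

*(b) parsimonious CRMDPs with a scale family.*

With a known metric, one algorithm handles NLV and TLV alike. Propositions 3 and 6 show that their complexities differ once the metric has to be learned.

### 3.3 Two unknown scales

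The ordering of the family cannot be dropped, even in the plane.

**Proposition 7.** *Let $\mathcal D$ consist of the metrics $\alpha|x_1-y_1|+\beta|x_2-y_2|$ with $\alpha,\beta>0$. For every $n$ there are $3n$ states in $\mathbb R^2$, an observed reward, and $n$ instances, each spiky for both measures and with $k=1$, such that any randomized algorithm making $q$ queries succeeds with probability at most $(q+1)/n$ on one of them.*

## 4 Practical considerations

### 4.1 From identification to a policy

Consider a scale family. If $k=0$, the agent can train on $C$. Otherwise the true violation graph has an edge, so the true scale is below $\bar L=\max_{x\ne y}|C(x)-C(y)|/\rho(x,y)$. Hence
$$\operatorname{lb}(x)=\max_{y\notin S_c}\big(C(y)-\bar L\rho(x,y)\big)$$
is at most $R$, with equality at clean states. These are the only properties of the lower bound used in Proposition 3 of Mancuso et al. Their conclusion carries over: if some optimal policy almost surely avoids $S_c$, every policy optimal for $\operatorname{lb}$ is optimal for $R$.

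### 4.2 Running time

For a scale family, the algorithms of Propositions 3 and 5 run in polynomial time. There are at most $\binom{|S|}2+1$ violation graphs. An NLV-spiky cover is an initial segment of the states sorted by decreasing degree. A minimum cover is the complement of a maximum antichain in the order used to prove Proposition 5, so bipartite matching finds it. That antichain is unique exactly when deleting any one of its states lowers the maximum antichain size.

### 4.3 Bounded precision and bounded error

There are two ways around Proposition 6, both verified in the appendix.

- If $C$ and the metrics are integer-valued and $1\le\max C-\min C\le B$, Algorithm 1 handles TLV with $18\log(K+1)+6\log B$ queries.
- If failure probability $\eta\le\frac12$ is acceptable and $k\le K$ with $K\ge2$, the parsimonious case takes $O(\log K\cdot\log(\eta^{-1}\log K))$ queries.

## 5 Toy environments

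The following construction is also used for the lower bounds. Let $C$ take values in $\{0,1\}$, which we call colours. If all distances between distinct states are at least $\frac12$ and $X$ covers $G_d$, then
$$R_X=\tfrac12\ \text{ on }X,\qquad R_X=C\ \text{ elsewhere}$$
is $d$-Lipschitz and has corrupt set $X$.

Let $H_1\subseteq\dots\subseteq H_r$ be any graphs whose edges join opposite colours, and let $H_0$ be empty. Let $\tau(x,y)$ be the first $t$ with $xy\in H_t$, or $r+1$ if there is none. For $x\neq y$ and $0\le t\le r$, put
$$\rho(x,y)=r+1+\tau(x,y),\qquad L_t=\frac1{r+2+t}.\tag{1}$$
The nonzero values of $\rho$ are within a factor 2 of each other, so $\rho$ is a metric. Also $L_t\rho(x,y)\ge\frac12$, and $L_t\rho(x,y)<1$ exactly when $\tau(x,y)\le t$. Thus $G_{L_t\rho}=H_t$.

For an example, colour the states $0,1,\dots,2r$ by $1,0,0,1,1,0,0,\dots$. Let $H_t$ join all oppositely coloured pairs in $\{0,\dots,2t\}$. Its sides have sizes $t$ and $t+1$, so the smaller side is NLV-spiky. The smaller side changes colour at every step. Consecutive explanations therefore have disjoint corrupt sets, and state 0 is corrupt exactly when $t$ is odd.

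## 6 Conclusion

Under NLV, not knowing the scale of the metric costs $\Theta(\log k)$ trusted rewards. Under parsimony, or under TLV with a general ordered family, it costs $(\log k)^{2-o(1)}$. A second unknown scale can make the cost linear in the number of states.

Two gaps remain. Propositions 5 and 6 differ by a factor $(\log\log k)^2$. For TLV with a pure scale family, we know only that the answer lies between $\log k$ and $\log^2k$. Like the offline detector of Mancuso et al., our algorithms also need the observed reward at every state.

## A Proofs of theoretical results

### Proof of Proposition 1

Every neighbour of a state in $X\setminus Y$ lies in $Y$. Hence
$$\theta|X\setminus Y|\le w_d(X\setminus Y,\ Y\setminus X).$$
If $Y\setminus X$ were empty, this would force $X=Y$. So it is nonempty, and
$$w_d(Y\setminus X,\ X)<\theta|Y\setminus X|.$$
Subtracting gives the claimed inequality. Its left side is nonnegative, so $|Y|>|X|$. ∎

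### Proof of Proposition 2

Say that $F$ *excludes* $t$ if $F\not\subseteq X_t$.

**Reduction to increasing thresholds.** If $s\le t$ and $\theta_s\ge\theta_t$, then $X_s\subseteq X_t$. Indeed, each $x\in X_s$ has $w_t(x,S)\ge w_s(x,S)\ge\theta_s\ge\theta_t$.

Call $t\in T$ a *record* if all later members of $T$ have strictly larger thresholds. The first record $s^*$ at or after $s$ is the last minimizer of the threshold among the members from $s$ on. So $X_s\subseteq X_{s^*}$, and excluding $s^*$ excludes $s$.

Renumber the records $1,\dots,r$. Their thresholds increase, and $\theta_1$ is the minimum over $T$. If $F$ excludes all records, then $T_F$ is empty and we are done. If $F$ excludes records $1,\dots,v$, every member of $T_F$ comes after $v$, so it has size above $k_v$ and threshold above $\theta_v$. From now on indices refer to records.

**The first state.** Put $E_t=M\setminus X_t$, which is nonempty. If all $E_t$ share a state, that state excludes all records. Otherwise let $u\ge2$ be the first index with $E_1\cap\dots\cap E_u=\emptyset$, and choose $z\in E_1\cap\dots\cap E_{u-1}$.

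Let $U$ be the set of edges of $G_u$ between $E_u$ and $M\cap X_u$, and let $W$ be their total $w_u$-weight. We claim that
$$W\ge\theta_1(|M|-k_u).\tag{2}$$

For each $x\in E_u$, let $t(x)<u$ be the last index before $u$ with $x\in X_{t(x)}$. It exists by the choice of $u$. Let $x$ send the amount $w_{t(x)}(x,y)/\theta_{t(x)}$ to each $y\notin X_{t(x)}$. Each $x$ sends at least 1 in total.

Suppose $y$ receives a positive amount from $x$. For $t(x)<t\le u$, the pair $xy$ is an edge of $G_t$ and $x\notin X_t$, so $y\in X_t$. Thus $y\in X_u$, and $t(x)$ is the last index before $u$ at which $y$ is outside the candidate. All senders to $y$ therefore use the same index $t$, and $y$ receives at most $w_t(y,S)/\theta_t<1$.

It follows that states outside $M$ receive at most $|X_u\setminus M|$ in total. So at least
$$|E_u|-|X_u\setminus M|=|M|-k_u$$
is sent along edges of $U$. An edge $xy$ carries at most $w_u(x,y)/\theta_1$. This proves (2), and shows that $U$ is nonempty.

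**The other three states.** No edge of $U$ is contained in $X_u$. If some $e\in U$ is contained in no later $X_t$, then $\{z\}\cup e$ excludes all records.

Otherwise, for each $e\in U$, let $v(e)$ be the first index after $u$ with $e\subseteq X_{v(e)}$. Choose $e^*$ maximizing this index, put $v=v(e^*)$, and choose $z'\in E_v$. Then $F=\{z,z'\}\cup e^*\subseteq M$ excludes $1,\dots,v$.

Consider an edge $e\in U$ with $v(e)=t+1$. It lies in $G_t$, has exactly one end in $X_t$, and has both ends in $X_{t+1}$. So it joins $X_{t+1}\setminus X_t$ to $X_t\cap X_{t+1}$. Since $X_{t+1}$ covers $G_t$ and $w_u\le w_t$, Proposition 1 bounds the total $w_u$-weight of these edges by $\theta_t(k_{t+1}-k_t)$. Summing over $u\le t<v$ and using (2),
$$\theta_1(|M|-k_u)\le W\le\theta_v(k_v-k_u).$$
Hence $\theta_v\ge2\theta_1$ or $k_v\ge\frac12(|M|+k_u)$. These give (a) and (b) respectively. ∎

### Proof of Proposition 3

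We allow integer weights bounded by $B\ge1$. NLV is the case $B=1$, and general $B$ gives the first claim of Section 4.3. Take $\theta_t=1+\max_{y\notin X_t}w_t(y,S)$. All neighbours of such a $y$ lie in $X_t$, so $1\le\theta_t\le BK+1$.

For $|T|\ge2$, define
$$\Delta(T)=\max_{t\in T}k_t-\min_{t\in T}k_t,\qquad \vartheta(T)=\min_{t\in T^-}\theta_t,\qquad \Phi(T)=\frac{|T|\,\Delta(T)}{\vartheta(T)}.$$
Deleting candidates cannot increase $|T|$ or $\Delta$, and cannot decrease $\vartheta$. We show that every round that leaves at least two candidates at least halves $\Phi$.

A surprise at least halves $|T|$, so suppose there is none. In step 2, the required edge exists because $|M|<k_t$. Both its ends are clean, which deletes $t$ and all later candidates. After step 2, all remaining candidates therefore have size at most $|M|$, and those in $T^-$ have size below $|M|$. So Proposition 2 applies.

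All states of $F$ are reported corrupt, so only $(T^-)_F$ and the last candidate can remain. In case (a), $\vartheta$ at least doubles. In case (b), $\Delta$ at least halves, since $|M|\ge\max_Tk_t$.

Initially $\Phi\le K(K+1)$, and $\Phi\ge2/(BK+1)$ whenever $|T|\ge2$. There are thus at most $\log(B(K+1)^3)$ rounds, each with at most six queries. This count holds whether or not $k\le K$. If $k\le K$, the true candidate is never deleted and is returned.

**Unknown $k$.** Run the algorithm with $K=2,4,16,256,\dots$, squaring each time. Suppose a run returns $X_t$. If it is the largest of all candidates, accept it. Otherwise query both ends of an edge of $G_{t+1}$ disjoint from $X_t$, and accept if both are clean.

Acceptance rules out all candidates after $t$. Then $k\le K$, so the output is correct. The first run with $K\ge k$ is accepted, and it has $K\le\max(2,k^2)$. The query bounds of the runs grow geometrically, so the total is $O(\log(k+2))$. ∎

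### Proof of Proposition 4

Take $K$ disjoint stars, each with a centre of colour 1 and $K+1$ leaves of colour 0. For $0\le t\le K$, let $H_t$ consist of the first $t$ stars and let $X_t$ be their centres. Use the scale family (1) with $r=K$, and the rewards $R_{X_t}$.

Each $X_t$ is NLV-spiky. At scale $L_t$, an edge has TLV weight $L_t(t+1-\tau)\in[L_t,KL_t]$, so $X_t$ is also TLV-spiky.

Each query has at most two possible answers. A deterministic algorithm therefore has at most $2^q$ outputs, and is correct on at most $2^q$ of the $K+1$ instances. Averaging over random choices finishes the proof. ∎

### Proof of Proposition 5

Here the candidates are the unique minimum covers.

**Signed covers.** Write $x\succ_ty$ if $C(x)-C(y)>d_t(x,y)$. By the triangle inequality this is a strict partial order. Its antichains are the complements of the covers of $G_t$. Dilworth's theorem [1950] says that a finite partial order splits into as many chains as its largest antichain has elements, here $|S|-k_t$.

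Let $\tilde G_t$ have vertices $x^+,x^-$ for $x\in S$, with an edge $x^+y^-$ whenever $x\succ_ty$. These graphs increase with $t$. Consecutive pairs in the chains give a matching of $\tilde G_t$ with $k_t$ edges.

For a reward $R'$, put
$$\Sigma(R')=\{x^+:C(x)>R'(x)\}\cup\{x^-:C(x)<R'(x)\}.$$
The function $R_t(x)=\max_{y\notin X_t}(C(y)-d_t(x,y))$ is $d_t$-Lipschitz and equals $C$ outside $X_t$ [McShane, 1934]. Its corrupt set is a cover contained in $X_t$, so it equals $X_t$. Thus $\tilde X_t=\Sigma(R_t)$ has $k_t$ elements. It covers $\tilde G_t$, because $C(x)\le R_t(x)$ and $C(y)\ge R_t(y)$ imply $C(x)-C(y)\le d_t(x,y)$.

If $X_t=S_c$, then $\tilde X_t=\Sigma(R)$. To see this, let $d'$ be the larger of $d_t$ and the true metric. Since $S_c$ is a minimum cover of $G_{d'}$, each $x\in S_c$ has a clean neighbour $y$ there. Both $R(x)$ and $R_t(x)$ lie within $d'(x,y)$ of $C(y)$, and $C(x)$ does not. So they lie on the same side of $C(x)$.

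A query at $x$ therefore reveals whether $x^+$ and $x^-$ belong to the true $\tilde X_t$.

**The search.** Start with the set $T$ of candidates of size at most $K$, and delete inconsistent ones after each answer. In each round, let $M$ be the set of vertices lying in more than half of the $\tilde X_t$, $t\in T$. End the round as soon as an answer disagrees with $M$, which at least halves $|T|$. Stop when $|T|\le1$.

If $M$ fails to cover some $\tilde G_t$ with $t\in T$, take the first such $t$ and query an uncovered edge. Agreement with $M$ deletes $t$ and all later candidates. Now $M$ covers every remaining graph, so $|M|\ge\max_Tk_t$.

Let $s$ be the first remaining candidate and put $\Delta=\Delta(T)$. Fix a matching of $\tilde G_s$ with $k_s$ edges. A *unit* is an edge of this matching or a single unmatched vertex. Every cover $Y$ of $\tilde G_s$ contains exactly $|Y|-k_s$ units. In particular, $M$ contains at least $\Delta$ units.

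Call $t\in T$ *low* if $k_t\le k_s+\Delta/2$. A low $\tilde X_t$ contains at most half of the units contained in $M$. By averaging, some unit in $M$ is contained in at most half of the remaining low candidates. Query it, and repeat with the same matching. After at most $1+\log(K+1)$ units, either an answer has disagreed with $M$ or no low candidate remains.

Each round thus costs $O(\log(K+1))$ queries, and each round but the last at least halves $|T|\Delta(T)$. There are at most $2\log(K+1)$ rounds. The squaring procedure in the proof of Proposition 3 removes the need to know $K$.

For the second claim of Section 4.3, instead query $q$ independent uniformly random units in $M$. If all answers agree with $M$, delete every low candidate. The true candidate is deleted with probability at most $2^{-q}$ per round, so $q=\lceil\log(2\eta^{-1}\log(K+1))\rceil$ suffices. ∎

### Proof of Proposition 6

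Let $P$ be a large integer, $D=\lceil3\log P\rceil$ and $j=\lfloor P/D^2\rfloor$. We first construct a two-coloured set $V$, subsets $V_1\supseteq\dots\supseteq V_N$, perfect matchings $\sigma_t$ of $V_t$ joining opposite colours, and nonempty sets $I_t\subseteq V_t$ such that:

1. $I_t$ contains exactly one end of each edge of $\sigma_t$, and at most one end of each edge of $\sigma_s$ for $s<t$;
2. every $F\subseteq V$ with $|F|<Pj$ is disjoint from some $I_t$;
3. $N\ge2$ and $N|V|=2^{O(P)}$.

**One gadget.** Put $h=2^D$ and $m=4Dh+1$. List $\{0,1\}^D$ as $v_1,\dots,v_h$, and define
$$A_i=\{i,\dots,m-i\}^D,\qquad B_i=A_i+v_i .$$
The $A_i$ decrease. So do the $B_i$, because $B_{i+1}\subseteq\{i+1,\dots,m-i\}^D\subseteq B_i$. Also $|A_1|$ is even, and $|A_h|/|A_1|\ge(1-\frac1{2D})^D\ge\frac12$.

A gadget has A-vertices labelled by $A_1$ and B-vertices, of the opposite colour, labelled by $B_1$. Its edges join the A-vertex $x$ to each B-vertex of the form $x+v$ with $v\in\{0,1\}^D$. At *level* $i$, the live vertices are the A-vertices in $A_i$ and the B-vertices in $B_i$. They are matched by $x\mapsto x+v_i$.

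Let $\operatorname{sg}(a)\in\{0,1\}^D$ indicate the strictly positive coordinates of $a$. For $Y\subseteq B_1$, put
$$Z=\{x\in A_i:\operatorname{sg}(y-x)=v_i\text{ for some }y\in Y\}.$$
Let $I(i,Y)$ consist of the A-vertices in $Z$ and the B-vertices in $B_i\setminus(Z+v_i)$. It contains exactly one end of each level-$i$ matching edge. It contains no B-vertex in $Y$, since $y\in Y\cap B_i$ implies $y-v_i\in Z$.

It also contains no gadget edge. Suppose $x\in Z$ has witness $y$, and $x+v\in B_i$. Then $x'=x+v-v_i$ lies in $A_i$. In a coordinate $g$ where $v_i$ is 1, we have $x'_g\le x_g<y_g$. In a coordinate where it is 0, we have $x'_g\ge x_g\ge y_g$. So $x'\in Z$, and the B-vertex $x+v=x'+v_i$ is not in $I(i,Y)$.

**A tree of gadgets.** Take a complete 4-ary tree with leaves in layer 1 and root in layer $P$. Place gadgets on its nodes from the root down. Split each of the two sides of a parent gadget into equal halves, and give one of the four parts to each child. Identify this part with A-vertices of the child that have labels in $A_h$, and colour the child accordingly. All other vertices of the child are new. Let $V$ be the set of all vertices.

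Gadgets in the same layer are disjoint. Every vertex of layer $p+1$ is live at level $h$ of layer $p$. A B-vertex of layer $p$ appears in no higher layer, so each vertex is a B-vertex in at most one layer.

List all triples $t=(p,i,Y)$ with $Y\subseteq B_1$ and $|Y|\le j$, ordered first by $p$ and then by $i$. Let $V_t$, $\sigma_t$ and $I_t$ be the unions, over the gadgets of layer $p$, of the level-$i$ live sets, the level-$i$ matchings and the sets $I(i,Y)$.

The sets $V_t$ decrease. Property 1 holds within a layer by the gadget analysis. An edge from a lower layer has its B-end outside $V_t$, so it also holds across layers.

Property 3 follows from $|V|\le4^P|A_1|$, $N\le Ph(|A_1|+1)^j$ and $\log|A_1|=O(D^2)$.

For property 2, let $|F|<Pj$. Some layer $p$ has fewer than $j$ B-vertices in $F$. Let $Y$ be the set of their labels. Consider the vectors $\operatorname{sg}(y-x)$, where $y\in Y$ and $x$ labels an A-vertex of layer $p$ in $F$. There are fewer than $Pj^2\le h$ of them, so some $v_i$ is not among them. Then $I_{(p,i,Y)}$ is disjoint from $F$.

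**The states.** Number the triples $1,\dots,N$. For each $u\in V$ and $1\le a\le N$, create a state $(u,a)$ with the colour of $u$. Give it two private *anchor* states of the opposite colour. Let $C$ be the colouring.

Put $n_t=N+1-t$, and let $V_{N+1}$, $\sigma_{N+1}$ and $I_{N+1}$ be empty. For $1\le t\le N+1$, define
$$X_t=\{(u,a):u\notin I_t\ \text{ or }\ a>n_t\}.$$
Define symmetric weights $\omega_t$ as follows, with all unlisted pairs having weight 0.

- For each $uu'\in\sigma_t$ with $u\in I_t$, give weight $1/n_t$ to every pair $(u,a),(u',a')$ with $a\le n_t$ and $a'\le n_t-1$.
- Join each state of $X_t$ not used in the first rule to its two anchors, with weight $\frac12$ each.

Every $x\in X_t$ has total $\omega_t$-weight 1, all of it going outside $X_t$. Every $y\notin X_t$ has total $\omega_t$-weight at most $1-1/N$.

The set $X_t$ covers the support of $\omega_s$ for every $s\le t$. This is clear for $s=t$, so let $s<t$. Pairs from the first rule are covered by property 1. A state $(u,a)$ anchored by $\omega_s$ has $u\notin V_s$ or $a\ge n_s>n_t$, so it lies in $X_t$.

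**The metrics.** Put $\varepsilon=1/(2N)$ and
$$w_t=\sum_{s\le t}\varepsilon^{N+2-s}\omega_s,\qquad d_t(x,y)=1-w_t(x,y)\quad(x\ne y).$$
These distances lie in $[\frac12,1]$ and decrease with $t$, so they form an ordered family of metrics. The TLV weights of $d_t$ are exactly $w_t$, and $X_t$ covers $G_{d_t}$.

Let $\theta=\varepsilon^{N+2-t}$. Each $x\in X_t$ has $w_t(x,S\setminus X_t)\ge\theta$. Each $y\notin X_t$ has
$$w_t(y,S)\le\theta\Big(1-\frac1N+\frac{\varepsilon}{1-\varepsilon}\Big)<\theta .$$
So the reward $R_{X_t}$ gives a TLV-spiky CRMDP for $d_t$, as setting (a) requires.

By Proposition 1, $X_t$ is the unique minimum cover of $G_{d_t}$. Applying (1) to these graphs makes the same rewards parsimonious for a scale family, as setting (b) requires.

**The adversary.** Let the true reward be $R_{X_{N+1}}$, and suppose the algorithm stops after fewer than $Pj$ queries. Let $F$ be the set of $u$ for which some $(u,a)$ was queried. By property 2, some $t\le N$ has $I_t\cap F=\emptyset$. Then $R_{X_t}$ gives the same answers, although $X_t\ne X_{N+1}$. The algorithm errs on one of these two instances.

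All instances have $k\le N|V|=2^{O(P)}$. We may therefore take $P=\Theta(\log K)$, which gives $Pj=\Omega((\log K/\log\log K)^2)$. ∎

### Proof of Proposition 7

For $1\le i,j\le n$, put $a_i=(2^i,2^{-i})$ and
$$d_j(x,y)=\tfrac25\big(2^{-j}|x_1-y_1|+2^j|x_2-y_2|\big).$$
The states are $p_i$ and $p_i\pm a_i$. Choose the $p_i$ so far apart that different triples are at distance at least 1 under every $d_j$. Let $C(p_i)=1$ and $C(p_i\pm a_i)=0$.

We have $d_j(p_i,p_i\pm a_i)=\frac25(2^{i-j}+2^{j-i})$. This is $\frac45$ if $i=j$ and at least 1 otherwise. Hence $G_{d_j}$ consists of two edges of equal weight at $p_j$, and $\{p_j\}$ is spiky for both measures. All distances are at least $\frac12$, so $R_{\{p_j\}}$ is $d_j$-Lipschitz.

In instance $j$, only a query at $p_j$ returns something other than $C$. Follow a deterministic algorithm along the path where every answer equals $C$. It queries at most $q$ of the $p_i$, and its output is correct for at most one more. It fails on every other instance. Averaging over random choices gives the bound $(q+1)/n$. ∎
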